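\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hm}{\mathcal{H}^{m-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\W_\epsilon/\!\cong}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Sharp Lipschitz Bound and Uniform Compactness for the Metric Topology of Deep Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Wu, Huang, Li and Liu measured the distance between two deep classifiers by the probability that they disagree. For continuous, strictly increasing activations and bounded data densities, they showed that the map from parameters to classifiers is continuous once an $\epsilon$-fraction of the parameters is pruned. The pruned space of classifiers is then compact and carries the quotient topology. We show that the pruning can be chosen to make this map Lipschitz, with constant $C/\epsilon$. This holds for every data distribution on a bounded domain and every activation of locally bounded variation, continuous or not. Neither the rate nor the condition on the activation can be improved. For ReLU and leaky ReLU networks with $L$ hidden layers, $K$ classes and $m$ parameters in a ball of radius $M$, the best constant $C$ as $\epsilon\to0$, in the worst case over this family, has order $L\sqrt{m\log K}/M$. For these networks we also construct one compact metric space that contains pruned spaces of all depths, widths and radii.
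\end{abstract}

\section{Introduction}
\subsection{Background and paper contributions}
A deep learning (DL) classifier is trained in a Euclidean parameter space, but it is judged by the labels it predicts. Wu, Huang, Li and Liu \cite{Wu25} compared these two geometries. They identified networks whose labels agree almost surely, and metrized the quotient set by the probability of disagreement. Their main result \cite[Theorems V.2--V.4]{Wu25} says that, after a set of parameters of measure less than $\epsilon$ is pruned, the projection onto the quotient set is continuous. Its image is then compact, and the metric induces the quotient topology. They assume a continuous, strictly increasing activation and data with a bounded density on a bounded domain. The result gives no modulus of continuity and no bound on the size of the compact space, and it treats one architecture at a time.

A toy example suggests that more is true. Fix one data point, and let its label be the sign of $\sigma(b)+c$, where $(b,c)$ ranges over a disc. The label changes across the curve $c=-\sigma(b)$. If $\sigma$ is monotone, this curve has finite length, however poor the modulus of continuity of $\sigma$ may be. Deleting the $\epsilon$-neighborhood of the curve costs area $O(\epsilon)$ and leaves the two labels at distance at least $\epsilon$. So the label becomes $1/\epsilon$-Lipschitz. Two obstacles separate this example from the general case. A composition of functions of bounded variation need not have bounded variation, and the curves belonging to different data points may fill the parameter space.

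We overcome both obstacles and obtain the following results.
\begin{enumerate}
\item On a suitable $\epsilon$-pruned set, the projection is $C/\epsilon$-Lipschitz (Theorem \ref{thm:lip}). The activation need only have locally bounded variation. The data need no density, and $C$ does not depend on their distribution. The pruned space is therefore compact, carries the quotient topology, and has polynomial covering numbers (Theorem \ref{thm:top}).
\item This is optimal. Bounded variation is necessary for the rate $1/\epsilon$ (Theorem \ref{thm:nec}). Even under all the assumptions of \cite{Wu25}, the rate is attained, and pruning a null set may fail to give compactness (Section \ref{sec:ex}).
\item For the family of ReLU and leaky ReLU networks, we determine the best constant as $\epsilon\to0$ up to an absolute factor (Theorem \ref{thm:relu}). It is linear in the depth at a given number of parameters, and the data may be unbounded.
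\item For the same family, compactness is uniform: one compact metric space contains an $\epsilon$-pruned space for every choice of depth, widths and parameter radius (Theorem \ref{thm:uniform}).
\end{enumerate}

\subsection{Related works}
The closest work is \cite{Wu25}, whose framework we use. Three other topics bear on our results.
\begin{enumerate}
\item \textit{Spaces of networks}: For Lipschitz activations, the real-valued output is locally Lipschitz in the parameters; see \cite{PRV21}. This does not pass to the labels. Networks definable in an o-minimal structure have finite VC dimension (see \cite{Kratsios26}), and then Haussler's theorem \cite{Haussler95} gives polynomial covering numbers without pruning. Those bounds grow with the architecture and do not compare the two metrics. They also miss some activations allowed in \cite{Wu25}, since smooth activations can give infinite VC dimension \cite{Sontag92}.
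\item \textit{Lipschitz truncation}: It is classical that a function of bounded variation is Lipschitz outside a small set, by a maximal inequality \cite[Section 6.6]{EG}. Metric-valued maps of bounded variation are studied in \cite{Ambrosio90}, and Gaussian truncation theorems for Sobolev functions in \cite{ABT18}. Surface area is related to Lipschitz approximations of indicators in \cite{Neeman14}. Property \ref{prop:two} is a form of these principles. It is a tool here, and we prove it in order to track constants.
\item \textit{Boundaries of random networks}: Expected sizes of linear-region boundaries and decision boundaries in the input space are bounded in \cite{HR19,TM21}. Kane \cite{Kane11} bounded the Gaussian surface area of polynomial threshold functions by counting zeros along curves. Hanin and Nica \cite{HN20} used sign symmetry to replace the activation pattern at a fixed input by independent masks. We apply their device to whole zero sets.
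\end{enumerate}
We are not aware of an earlier Lipschitz bound in the disagreement metric at this generality, or of a pruned compactness theorem that is uniform over architectures.

Section \ref{sec:model} fixes the model. Section \ref{sec:area} introduces a boundary measure in the parameter space, and Section \ref{sec:top} relates it to pruning. Section \ref{sec:main} states the main theorems, and Section \ref{sec:sum} lists open questions. The longer proofs are in the appendices.

\subsection{Notation list}
We write $|S|$ for Lebesgue measure, $\mathcal H^k$ for $k$-dimensional Hausdorff measure, $\|\cdot\|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. The closed centered ball of radius $M$ in $\R^k$ is $B^k(M)$. Log-convexity of the Gamma function gives
\begin{equation}\label{eq:beta}
\beta_k\triangleq\frac{|B^{k-1}(M)|}{|B^k(M)|}\in\left[\frac1M\sqrt{\frac{k}{2\pi}},\ \frac1M\sqrt{\frac{k+1}{2\pi}}\right].
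\end{equation}

\section{Network model}\label{sec:model}
A network has input dimension $n_0$, hidden widths $n_1,\dots,n_L$ with $L\ge1$, and $n_{L+1}=K\ge2$ outputs. On the input $a_0=x$ it computes
\[
z_l=W_la_{l-1}+b_l\quad(1\le l\le L+1),\qquad a_l=\sigma(z_l)\quad(1\le l\le L),\qquad f_w(x)=z_{L+1},
\]
where $\sigma$ acts on each coordinate. We put $w_l=(W_l,b_l)$ and $w=(w_1,\dots,w_{L+1})\in\R^m$; note that $m\ge6$. The parameter set is $\W=B^m(M)$, and $P$ is the uniform probability measure on $\W$.

The label is $y_w(x)=k$ if $f^k_w(x)>f^j_w(x)$ for all $j\ne k$, and $y_w(x)=0$ if the largest output is not unique. In \cite{Wu25} the outputs also pass through the strictly increasing activation, which does not change the labels. Our only standing assumption is the following.

\begin{assumption}\label{as:basic}
The activation $\sigma:\R\to\R$ is Borel and bounded on bounded sets. The data distribution $\mu$ is a Borel probability measure on a Borel set $\Omega\subset\R^{n_0}$.
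\end{assumption}

Let $\mathcal X$ be the set of Borel maps $\Omega\to\{0,\dots,K\}$ modulo $\mu$-null sets, with the metric $d(y,y')=\mu\{y\ne y'\}$. One-hot encoding identifies $\mathcal X$ with a closed subset of $L^1(\mu;\R^{K+1})$, so $\mathcal X$ is complete. The distance measure of \cite{Wu25} is
\[
d_\mu(w,w')=d(y_w,y_{w'}).
\]
It is a Borel function of $(w,w')$ by Fubini's theorem.

\section{Proposed boundary measure}\label{sec:area}
\subsection{Formulation}
We fix the input and partition the parameters. Let $E_k(x)=\{w\in\R^m\mid y_w(x)=k\}$. The set $E_0(x)$ is null, because an equation $f^j_w(x)=f^k_w(x)$ determines the $j$th output bias from the other parameters.

Let $U$ be the interior of $\W$. For $u\in L^1(U)$, let $|Du|$ and $|D_hu|$ denote the total masses in $U$, possibly infinite, of the distributional gradient and of the derivative along $h\in\R^m$. The perimeter of a set $E$ in $U$ is $\Per(E)=|D\one_E|$. We define the \emph{boundary measure}
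\begin{equation}\label{eq:A}
A(x)\triangleq\frac1{2|\W|}\sum_{k=1}^K\Per(E_k(x)).
\end{equation}
We use three standard facts \cite[Chapter 3]{AFP}.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item $|Du|$ is lower semicontinuous in $L^1(U)$, and equals $\int_U\|\nabla u\|$ for Lipschitz $u$.
\item Put $\omega_u(h)=\int_{U\cap(U-h)}|u(w+h)-u(w)|\,dw$. Since $U$ is convex,
$\omega_u(h)\le|D_hu|\le\liminf_{t\downarrow0}\omega_u(th)/t$.
\item The perimeter measure of an open set $E$ is at most $\Hm$ restricted to $\partial E$. The two agree on any open set where $E$ is one side of a locally Lipschitz graph.
\end{enumerate}

\subsection{Properties of $A(\cdot)$}
The boundary measure controls how often a shift of the parameters changes a label. Put
\[
s_x(h)=P\{w\mid w+h\in\W,\ y_{w+h}(x)\ne y_w(x)\}.
\]
Throughout, $v$ is a standard Gaussian vector in $\R^m$.

\begin{property}\label{prop:shift}
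The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item If $A(x)<\infty$, then $s_x(h)\le A(x)\|h\|$, and $\E\,s_x(tv)\le\sqrt{2/\pi}\,A(x)\,t$ for $t>0$.
\item If $s_x(h)\le V\|h\|$ for all $h$, then $A(x)\le\sqrt{\pi m/2}\;V$.
\end{enumerate}
\end{property}
\begin{proof}
Let $u_k=\one_{E_k(x)}$. Since $E_0(x)$ is null, $2|\W|s_x(h)=\sum_{k\ge1}\omega_{u_k}(h)$. If $|Du|<\infty$, the polar decomposition of $Du$ gives $|D_hu|\le\|h\|\,|Du|$ and $\E|D_vu|=\sqrt{2/\pi}\,|Du|$. Part (a) now follows from (F2). In (b), (F2) gives $\sum_k|D_hu_k|\le2|\W|V\|h\|$, so every $|Du_k|$ is finite. Take $h=v$, average, and use $\E\|v\|\le\sqrt m$.
\end{proof}

\section{Metric topology}\label{sec:top}
\subsection{Pruned quotient sets of $\W$}
Write $w\cong w'$ if $d_\mu(w,w')=0$. The projection map is $\Pi:\W\to\mathcal X$, $\Pi(w)=y_w$. For $S\subset\W$ we identify the metric space $(S/\!\cong,d)$ with $\Pi(S)$. Let
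\[
\W_0=\{w\in\W\mid\mu\{y_w=0\}>0\}.
\]
For $0<\epsilon<1$, an \emph{$\epsilon$-pruned set} is a compact set $\W_\epsilon\subset\W\setminus\W_0$ with $P(\W_\epsilon)>1-\epsilon$. This is the definition of \cite{Wu25}, with $\epsilon$ measured as a fraction of $|\W|$.

\begin{property}\label{prop:cont}
The set $\W_0$ is null. If $\sigma$ is continuous, then $\Pi$ is continuous at every point outside $\W_0$.
\end{property}
\begin{proof}
Each $E_0(x)$ is null, so Fubini's theorem gives the first claim. If $w^{(i)}\to w\notin\W_0$, then for $\mu$-almost every $x$ we have $y_{w^{(i)}}(x)=y_w(x)$ for large $i$. Apply dominated convergence.
\end{proof}

By inner regularity, every Borel set $G$ with $P(G)>1-\epsilon$ therefore contains an $\epsilon$-pruned set. We measure the quality of the best pruning by
\[
\Lambda_\mu(\epsilon)\triangleq\inf\{\Lambda>0\mid\Pi\text{ is $\Lambda$-Lipschitz on some $\epsilon$-pruned set}\}.
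\]
The boundary measure governs this quantity in both directions.

\begin{property}\label{prop:two}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose $A(x)\le A^*$ on $\Omega$, where $0<A^*<\infty$. For every $\mu$ and $\epsilon$, there is an $\epsilon$-pruned set on which $\Pi$ is Lipschitz with constant $\max\{410A^*/\epsilon,\ 64m/M\}$.
\item If $\mu$ is the point mass at $x$, then $\liminf_{\epsilon\to0}\epsilon\Lambda_\mu(\epsilon)\ge A(x)$.
\end{enumerate}
\end{property}
\begin{proof}
The proof is in Appendix \ref{app:two}.
\end{proof}

\subsection{Examples}\label{sec:ex}
Two examples limit what can be expected. In both, $n_0=L=1$, $K=2$, $\mu$ is uniform on $[-1,1]$, and $\sigma$ is smooth and strictly increasing. Thus all the assumptions of \cite{Wu25} hold.

\textit{Example 1: pruning a null set does not suffice.} Following an idea of Sontag \cite{Sontag92}, we hide many classifiers in a small perturbation of the activation. Take $n_1=2$ and $M=2$. List the nonzero polynomials with rational coefficients as $g_1,g_2,\dots$. Let $\chi$ be smooth, supported in $(-2,2)$, and equal to $1$ on $[-1,1]$. Put
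\[
t_j=2^{-j},\qquad r_j=t_j/8,\qquad \phi_j(t)=(\chi g_j)\big((t-t_j)/r_j\big).
\]
The $\phi_j$ have disjoint supports in $(0,1)$. Choose $\eta_j>0$ with $\eta_j\|\phi_j\|_{C^j}\le2^{-j-1}$, and set $\sigma(t)=t+\sum_j\eta_j\phi_j(t)$. Then $\sigma$ is smooth and $\sigma'\ge1/2$. On $[-1,1]$, the networks
\[
f^1(x)=\sigma(r_jx+t_j)+\sigma(-r_jx-t_j)=\eta_jg_j(x),\qquad f^2(x)=0
\]
have parameters in $\W\setminus\W_0$. Any $S\subset\W$ of full measure is dense. By Property \ref{prop:cont}, the closure of $\Pi(S)$ contains the sign pattern of every $g_j$, and hence every classifier with labels in $\{1,2\}$. It thus contains the Rademacher patterns, which have mutual distance $1/2$. So $S/\!\cong$ is not even totally bounded.

\textit{Example 2: the rate $1/\epsilon$ is attained.} Take $n_1=1$ and $M=5$. Let $\Sigma\subset(-1/4,1/4)$ be compact and nowhere dense, with $|\Sigma|>0$. Choose a smooth $\sigma$ with $\sigma(0)=0$, $0\le\sigma'\le1$ and $\{\sigma'=0\}=\Sigma$. Write $f^k(x)=u_k\sigma(px+b)+\theta_k$. Fix five parameters in the box of volume one given by
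\[
p\in[1,2],\quad b\in[-\tfrac12,\tfrac12],\quad u_1\in[1,2],\quad u_2\in[-1,0],\quad\theta_1\in[0,1].
\]
Put $u=u_1-u_2\in[1,3]$. For $|t|\le1/2$, let $w(t)\in\W$ have $\theta_2=\theta_1+u\sigma(t)$. This network has its decision threshold at $(t-b)/p\in[-1,1]$, so
\[
d_\mu(w(t),w(t'))\ge|t-t'|/4,\qquad\|w(t)-w(t')\|=u|\sigma(t)-\sigma(t')|.
\]
Suppose $\Pi$ is $\Lambda$-Lipschitz on $\W_\epsilon$. Let $J=\{t\mid w(t)\in\W_\epsilon\}$, and let $\ell$ be the length pruned from the segment $\{w(t)\}$.

If $J$ misses $[-1/2,-1/4]$ or $[1/4,1/2]$, then $\ell\ge\kappa$, where $\kappa>0$ is the smaller increment of $\sigma$ over these two intervals. Otherwise $\Sigma\subset[\min J,\max J]$. At a non-isolated point $t$ of $J$ we have $4\Lambda u\sigma'(t)\ge1$, so $\Sigma\cap J$ is countable. The bounded gaps $(t_i,t_i')$ of the compact set $J$ therefore cover almost all of $\Sigma$, and
\[
|\Sigma|\le\sum_i(t_i'-t_i)\le4\Lambda\sum_iu\big(\sigma(t_i')-\sigma(t_i)\big)\le4\Lambda\ell .
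\]
Integrating over the box gives $\epsilon|\W|\ge\min\{\kappa,|\Sigma|/(4\Lambda)\}$. Hence
\[
\Lambda_\mu(\epsilon)\ge\frac{|\Sigma|}{4|\W|}\cdot\frac1\epsilon\qquad\text{whenever }\epsilon<\kappa/|\W|.
\]

\section{Theoretical results}\label{sec:main}
We consider two classes of activations.

\begin{assumption}\label{as:bv}
The activation $\sigma$ has bounded variation on every bounded interval. Moreover, either $\Omega$ is bounded or $\sigma$ has bounded variation on $\R$.
\end{assumption}

\begin{assumption}\label{as:relu}
For some real $\alpha_+,\alpha_-$, we have $\sigma(t)=\alpha_+t$ for $t\ge0$ and $\sigma(t)=\alpha_-t$ for $t<0$.
\end{assumption}

Monotone functions have locally bounded variation, so Assumption \ref{as:bv} covers the entire setting of \cite{Wu25}. It also covers step functions, quantizers and, on bounded domains, all locally Lipschitz activations. Assumption \ref{as:relu} covers ReLU and leaky ReLU, with no restriction on $\Omega$.

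\subsection{Projection map}
Under Assumption \ref{as:bv}, there is a closed interval, possibly $\R$, that contains all hidden preactivations for $w\in\W$ and $x\in\Omega$, and on which $\sigma$ has bounded variation. Let $T\ge1$ bound both $|\sigma|$ and the variation of $\sigma$ on that interval. Let $n=\max_{1\le l\le L}n_l$. Our first main result is the following.

\begin{theorem}\label{thm:lip}
Under Assumption \ref{as:bv}, for every distribution $\mu$ on $\Omega$ and every $\epsilon\in(0,1)$, there is an $\epsilon$-pruned set $\W_\epsilon$ such that
\begin{equation}\label{eq:lip}
d_\mu(w,w')\le\frac C\epsilon\,\|w-w'\|\quad\text{for all }w,w'\in\W_\epsilon,\qquad C=\frac{1640\,K^2m\,(Tn\sqrt m)^L}{M}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:lip}.
\end{proof}

The pruned set depends on $\mu$, but $C$ does not. By Example 2, the factor $1/\epsilon$ cannot be replaced by $o(1/\epsilon)$. The condition on the activation is also exact, for every architecture.

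\begin{theorem}\label{thm:nec}
Fix any architecture and any $x\in\R^{n_0}$, and let $\mu$ be the point mass at $x$. Then $\liminf_{\epsilon\to0}\epsilon\Lambda_\mu(\epsilon)<\infty$ for every radius $M$ if and only if $\sigma$ agrees almost everywhere with a function of locally bounded variation.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:nec}.
\end{proof}

The constant in \eqref{eq:lip} is exponential in the depth. Under Assumption \ref{as:relu} we can find its true order. For a standard normal variable $g$, put
\[
p_K=\E\big[\Phi(g/\sqrt2)^{K-2}\big],\qquad c_K=\binom K2p_K .
\]
Then $c_2=1$. For $K\ge3$, the number $2c_K$ is the expected number of edges of the convex hull of $K$ independent standard Gaussian points in the plane. R\'enyi and Sulanke \cite{RS63} showed that this is asymptotic to $2\sqrt{2\pi\log K}$.

\begin{theorem}\label{thm:relu}
Suppose Assumption \ref{as:relu} holds, and put $A^*=c_K(L+1)\beta_m$.
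\begin{enumerate}[label=(\alph*)]
\item We have $A(x)\le A^*$ for all $x\in\R^{n_0}$. Hence, for every $\mu$ on $\R^{n_0}$ and every $\epsilon$, there is an $\epsilon$-pruned set on which $\Pi$ is Lipschitz with constant $\max\{410A^*/\epsilon,\ 64m/M\}$.
\item If $\alpha_+,\alpha_->0$ and $n_1=\dots=n_L=1$, then $\sup_xA(x)=A^*$. Hence
\[
\sup_\mu\ \liminf_{\epsilon\to0}\ \epsilon\Lambda_\mu(\epsilon)\ge A^*.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:relu}.
\end{proof}

By \eqref{eq:beta}, $A^*$ has order $L\sqrt{m\log K}/M$, and the first term in (a) dominates when $\epsilon\le m^{-1/2}$. In (b) the input dimension is free, so every $m\ge2L+2K$ occurs. Over this family, the bound is therefore sharp as $\epsilon\to0$ in $L$, $K$, $m$ and $M$ simultaneously, up to the factor $410$.

\subsection{Properties of metric topology $(\Q,d)$}
The Euclidean distance induces a quotient pseudometric $\bar d$ on $\Q$. Its value at the classes of $w$ and $w'$ is the infimum of $\sum_{i=1}^N\|u_i-u_i'\|$ over chains in $\W_\epsilon$ with $u_1\cong w$, $u_i'\cong u_{i+1}$ and $u_N'\cong w'$.

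\begin{theorem}\label{thm:top}
Let $\W_\epsilon$ be a pruned set given by Theorem \ref{thm:lip} or Theorem \ref{thm:relu}, and let $\Lambda$ be the Lipschitz constant stated there.
\begin{enumerate}[label=(\alph*)]
\item The space $(\Q,d)$ is compact. For every $\delta>0$, it is covered by at most $(1+2M\Lambda/\delta)^m$ closed balls of radius $\delta$. In particular, its $m$-dimensional Hausdorff measure is finite.
\item We have $d\le\Lambda\bar d$, so $\bar d$ is a metric. Both $d$ and $\bar d$ induce the quotient topology.
\end{enumerate}
\end{theorem}
\begin{proof}
The space is a continuous image of a compact set. By comparison of volumes, a maximal $(\delta/\Lambda)$-separated subset of $\W_\epsilon$ has at most $(1+2M\Lambda/\delta)^m$ points. Its image is a $\delta$-net, which proves (a).

The triangle inequality along a chain gives $d\le\Lambda\bar d$. The projection is $1$-Lipschitz for $\bar d$. So the identity maps from the quotient topology to the $\bar d$-topology, and from there to the $d$-topology, are continuous. The first topology is compact and the last is Hausdorff, so all three coincide.
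\end{proof}

For continuous $\sigma$, the same compact-to-Hausdorff argument and Property \ref{prop:cont} recover \cite[Theorems V.3 and V.4]{Wu25} for every pruned set and every $\mu$.

The covering bound above grows with $m$. Without pruning, some growth is unavoidable for nonatomic $\mu$, since ReLU networks of increasing width approximate every classifier with labels in $\{1,\dots,K\}$ \cite{LLPS93}. Our last result shows that pruning removes the dependence on the architecture.

\begin{theorem}\label{thm:uniform}
Fix $n_0$, $K$, a distribution $\mu$ on $\R^{n_0}$, and $\epsilon\in(0,1)$. There is a compact set $\mathcal C_\epsilon\subset\mathcal X$ with the following property. For every $\sigma$ satisfying Assumption \ref{as:relu}, every depth, all hidden widths and every radius $M$, some $\epsilon$-pruned set satisfies
\[
\Q\ \subset\ \mathcal C_\epsilon .
\]
If $\mu$ is supported in $B^{n_0}(M_1)$, then $\mathcal C_\epsilon$ can be chosen so that, for every integer $j\ge1$, it is covered by at most $(K+1)^{N_j}$ closed balls of radius $2^{-j}$, where
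\[
N_j=\big(1+4c_KM_1\,j(j+1)2^j/\epsilon\big)^{n_0}.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:uniform}.
\end{proof}

The intersection of two $(\epsilon/2)$-pruned sets is $\epsilon$-pruned. So one pruning can give both the Lipschitz bound and uniform compactness.

\section{Summary and discussions}\label{sec:sum}
The Euclidean distance can badly misjudge how differently two networks classify, as observed in \cite{Wu25}. Our results quantify one side of this failure. Outside an $\epsilon$-fraction of the parameters, disagreement is at most $C/\epsilon$ times the Euclidean distance, and bounded variation is the exact regularity behind this rate. For ReLU and leaky ReLU networks, the pruned spaces of all architectures lie in one compact space.

Three questions remain. We do not know the best dependence of \eqref{eq:lip} on the architecture for general activations. The lower bound in Theorem \ref{thm:relu} uses two positive slopes, and the plain ReLU may admit a smaller constant. Finally, we do not claim that the covering exponents in Theorems \ref{thm:top} and \ref{thm:uniform} are optimal.

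\appendices
\section{Proof of Property \ref{prop:two}}\label{app:two}
\textit{Part (a).} Put $V=\sqrt{2/\pi}\,A^*$, $\lambda=16V/\epsilon$, and $t_j=2^{-j}M/(8m)$ for $j\ge0$. Let $\tilde d$ equal $d_\mu$ on $\W\times\W$ and zero elsewhere.

Fix $v$ and an integer $J\ge0$, and let $g(w)=\tilde d(w,w+t_Jv)/t_J$. For $j\le J$, the convexity of $\W$ and the triangle inequality give
\begin{equation}\label{eq:avg}
\frac{\tilde d(w,w+t_jv)}{t_j}\le2^{j-J}\sum_{i=0}^{2^{J-j}-1}g(w+it_Jv).
\end{equation}
We use the maximal ergodic inequality \cite[Chapter 1]{Krengel}. If $\tau$ preserves a $\sigma$-finite measure and $g\ge0$ is integrable, then the set where $\sup_NN^{-1}\sum_{i<N}g\circ\tau^i>\lambda$ has measure at most $\|g\|_1/\lambda$. We take $\tau$ to be translation by $t_Jv$. By Fubini's theorem and Property \ref{prop:shift}(a),
\[
\E\|g\|_1=\frac{|\W|}{t_J}\int\E\,s_x(t_Jv)\,d\mu(x)\le|\W|V .
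\]
Combine this with \eqref{eq:avg} and let $J\to\infty$. The function
\[
q(w)=\Pr_v\{\tilde d(w,w+t_jv)>\lambda t_j\text{ for some }j\}
\]
then satisfies $\int q\,dP\le V/\lambda=\epsilon/16$. By the strict form of Markov's inequality, $G=\{w\in\W\mid q(w)\le1/16\}$ has $P(G)>1-\epsilon$. It suffices to prove the Lipschitz bound on $G$.

Let $w,w'\in G$ and $r=\|w-w'\|>0$. If $r>M/(64m)$, then $d_\mu(w,w')\le1\le64mr/M$. Otherwise choose $t=t_j$ with $8r\le t<16r$. Let $\gamma$ and $\gamma'$ be the laws of $w+tv$ and $w'+tv$. Their total variation distance is
\[
2\Phi\big(r/(2t)\big)-1\le\frac{r}{t\sqrt{2\pi}}<0.05 .
\]
Write $w=\rho e$ with $\|e\|=1$ and $0\le\rho\le M$. If $\langle e,v\rangle\le-1/2$ and $\|v\|^2\le8m$, then $8mt\le M$ gives
\[
\|w+tv\|^2\le\rho^2-t\rho+tM=M^2-(M-\rho)(M+\rho-t)\le M^2 .
\]
Thus $\gamma(\W)\ge\Phi(-1/2)-1/8>0.18$.

The set $\{u\in\W\mid d_\mu(w,u)>\lambda t\}$ has $\gamma$-measure at most $1/16$. The corresponding set for $w'$ has $\gamma$-measure at most $1/16+0.05$. These bounds sum to $0.175$, so some $u\in\W$ lies in neither set. Therefore
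\[
d_\mu(w,w')\le2\lambda t\le512Vr/\epsilon\le410A^*r/\epsilon .
\]

\textit{Part (b).} Let $\Pi$ be $\Lambda$-Lipschitz on $\W_\epsilon$. The sets $G_k=\W_\epsilon\cap E_k(x)$, $1\le k\le K$, partition $\W_\epsilon$ and have mutual distances at least $1/\Lambda$. Put
\[
\psi_k=\max\{0,\ 1-2\Lambda\dist(\cdot,G_k)\},
\]
with $\psi_k=0$ if $G_k$ is empty. The sets $\{\psi_k>0\}$ are disjoint, and $\psi_k=\one_{E_k(x)}$ on $\W_\epsilon$. Moreover, $\|\nabla\psi_k\|\le2\Lambda$, and $\nabla\psi_k=0$ almost everywhere on the set where $\psi_k\in\{0,1\}$. Hence
\[
\sum_k\int_U\|\nabla\psi_k\|\le2\Lambda\epsilon|\W|,\qquad\|\psi_k-\one_{E_k(x)}\|_{L^1(U)}\le\epsilon|\W| .
\]
If the lower limit in (b) is finite, choose $\epsilon\to0$ and admissible $\Lambda$ with $\epsilon\Lambda$ tending to it. Then (F1) gives the claim. \hfill$\square$

\section{Proof of Theorem \ref{thm:lip}}\label{app:lip}
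The idea is to integrate over one bias in each layer, so that no composition of activations is ever differentiated.

Make $\sigma$ constant on each side of the interval used to define $T$, keeping its endpoint values. This changes no label on $\W\times\Omega$. Now $|\sigma|\le T$, and the variation of $\sigma$ on $\R$ is at most $T$. Consequently
\begin{equation}\label{eq:bv}
\int_\R|\sigma(s+p')-\sigma(s+p)|\,ds\le T|p'-p|\qquad(p,p'\in\R).
\end{equation}
Put $\beta=\sqrt m/M$ and $q=Tn\sqrt m\ge2$.

Let $S$ be the intersection of $\W$ with a linear subspace, let $e$ be a unit vector of that subspace, and let $S'=S\cap e^\perp$. We have $S\subset S'+\R e$. So \eqref{eq:beta} gives, for Borel $g\ge0$ on $\R^m$,
\begin{equation}\label{eq:slice}
\avg_S\,g\le\beta\,\avg_{w\in S'}\int_\R g(w+se)\,ds,
\end{equation}
where the averages are uniform. An \emph{$l$-section} is a set obtained from $\W$ by requiring some, possibly none, of the biases of layers $l+1,\dots,L+1$ to vanish.

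Fix $x\in\Omega$ and $h\in\R^m$. For a function $g$ of the parameters, write $\Delta g(w)=|g(w+h)-g(w)|$. We have $\|(a_l,1)\|\le\sqrt{1+nT^2}\le q$. Hence, for $w\in\W$ and $1\le l\le L$,
\begin{equation}\label{eq:rec}
\Delta z_{l+1,i}\le M\sum_j\Delta a_{l,j}+q\|h\| .
\end{equation}
Let $C_0=1$ and $C_l=q(C_{l-1}+1)$. We claim that, for $1\le l\le L$ and every $l$-section $S$,
\begin{equation}\label{eq:claim}
\avg_S\Delta a_{l,i}\le T\beta C_{l-1}\|h\|,\qquad\avg_S\Delta z_{l+1,i}\le C_l\|h\| .
\end{equation}
The second bound follows from the first and \eqref{eq:rec}, because $MnT\beta=q$. We prove the first by induction.

For $l=1$, let $\bar x=(x,1)$. Let $e$ be $\bar x/\|\bar x\|$, placed in the coordinates of the incoming weights and bias of neuron $i$. Moving by $se$ adds $s\|\bar x\|$ to both $z_{1,i}(w)$ and $z_{1,i}(w+h)$. These two numbers differ by at most $\|\bar x\|\|h\|$. By \eqref{eq:bv},
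\[
\int_\R\Delta a_{1,i}(w+se)\,ds\le T\|h\|,
\]
and \eqref{eq:slice} gives the claim. Note that the size of $x$ has cancelled.

For $l\ge2$, let $e$ be the direction of the bias $b_{l,i}$. By \eqref{eq:bv},
\[
\int_\R\Delta a_{l,i}(w+se)\,ds\le T\,\Delta z_{l,i}(w).
\]
Since $S'$ is an $(l-1)$-section, \eqref{eq:slice} and the induction hypothesis prove \eqref{eq:claim}.

If $y_{w+h}(x)\ne y_w(x)$, then some $f^j-f^k$ with $j<k$ has different signs, in $\{-,0,+\}$, at $w$ and $w+h$. Along the direction of the $j$th output bias, this occurs on a set of length at most $\Delta z_{L+1,j}+\Delta z_{L+1,k}$. Apply \eqref{eq:slice} with $S=\W$, and then \eqref{eq:claim} with $l=L$. Since $C_L=q^L+\sum_{i=1}^Lq^i\le3q^L$, we obtain
\[
s_x(h)\le\binom K2\,2\beta C_L\|h\|\le3K^2\beta q^L\|h\| .
\]
Property \ref{prop:shift}(b) now gives
\begin{equation}\label{eq:Abv}
A(x)\le4K^2mq^L/M\qquad(x\in\Omega).
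\end{equation}
As $64m/M\le C/\epsilon$, the theorem follows from Property \ref{prop:two}(a). \hfill$\square$

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}
Suppose $\sigma=\tilde\sigma$ outside a null set, where $\tilde\sigma$ has locally bounded variation. Each hidden preactivation is its own bias plus a function of the other parameters. So for almost every $w$ all of them avoid the null set, and the two networks agree at $x$. Thus $A(x)$ is the same for both activations. It is finite by \eqref{eq:Abv} with $\Omega=\{x\}$, and Property \ref{prop:two}(a) applies.

Conversely, suppose the lower limit is finite for every $M$. By Property \ref{prop:two}(b), $A(x)<\infty$ for every $M$. Fix $R>0$. Write $b=b_{L,1}$, $c=b_{L+1,1}$ and $z_{L,1}=p+b$. Let the other $m-2$ parameters range over the box $Q$ of volume one in which $(W_{L+1})_{11}\in[2,3]$ and all remaining parameters lie in $[0,1]$. By local boundedness of $\sigma$, there is $R_0$ with $|p|\le R_0$ on $Q$.

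We have $y_w(x)=1$ exactly when
\[
c>\tau(b)\triangleq\max_{k\ge2}f_w^k(x)-\big(f_w^1(x)-c\big),
\]
and $\tau$ does not depend on $c$. There is $R_1$ with $|\tau|\le R_1$ on $Q$ for $|b|\le R+R_0+1$. Choose $M$ so large that $\W$ contains all these parameters with $|c|\le R_1$.

As a function of $\sigma(p+b)$, the threshold $\tau$ is a maximum of affine functions with slopes at most $-1$. Hence, for $0<\eta<1$,
\[
|\tau(b+\eta)-\tau(b)|\ge|\sigma(p+b+\eta)-\sigma(p+b)| .
\]
Whenever $c$ lies strictly between the two thresholds, increasing $b$ by $\eta$ changes the label. Integrate over $c$, over $|b|\le R+R_0$, and over $Q$. With $e$ the direction of $b$, Property \ref{prop:shift}(a) gives
\[
\int_{-R}^R|\sigma(t+\eta)-\sigma(t)|\,dt\le|\W|\,s_x(\eta e)\le|\W|A(x)\,\eta .
\]
By (F2) in dimension one, the distributional derivative of $\sigma$ is a finite measure on $(-R,R)$. Since $R$ is arbitrary, $\sigma$ agrees almost everywhere with a function of locally bounded variation. \hfill$\square$

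\section{Proof of Theorem \ref{thm:relu}}\label{app:relu}
Put $F(w;x)=f^1_w(x)-f^2_w(x)$. By Property \ref{prop:two}, it suffices to prove the assertions about $A(x)$.

\textit{Step 1: reduction to two classes.} Let $r_k$ be the $k$th row of $[W_{L+1},b_{L+1}]$ and let $\bar a=(a_L,1)\ne0$, so that $f^k=\langle r_k,\bar a\rangle$. Use orthogonal coordinates $w=(w',w'')$, where
\[
w''=\big((r_1+r_2)/\sqrt2,\ r_3,\dots,r_K\big)
\]
and $w'$ consists of the hidden parameters and $(r_1-r_2)/\sqrt2$. Both $F$ and $\bar a$ depend only on $(w',x)$.

Fix $x$ and $w'$ with $\|w'\|<M$ and $F=0$. Then $f^1=f^2=\langle(r_1+r_2)/2,\bar a\rangle$, and $w''$ ranges over a centered ball. The condition that $f^1\ge f^k$ for all $k\ge3$ defines a cone in $w''$. The fraction of the ball in a cone equals the standard Gaussian measure of the cone. Therefore
\begin{equation}\label{eq:cone}
P\{f^1\ge f^k\text{ for all }k\ge3\mid w'\}=p_K,
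\end{equation}
and the same holds with strict inequalities.

The set $Z=\{w\mid F(w;x)=0\}$ is the product of a locally Lipschitz graph in the $w'$-space with the whole $w''$-space. By the area formula, $\Hm$ on $Z$ is the corresponding product measure. So the part of $Z\cap U$ where classes $1$ and $2$ are on top, weakly or strictly, has area $p_K\Hm(Z\cap U)$. By symmetry, the same area is obtained for every pair of classes.

At each point of $\partial E_j(x)$, class $j$ ties at the top with some class $k$. For $k\ne j$, consider the open set where $f^j$ and $f^k$ both exceed all other outputs. These $K-1$ sets are disjoint, and on each of them $E_j(x)$ is one side of the graph $\{f^j=f^k\}$. Thus (F3) gives $\Per(E_j(x))=(K-1)p_K\Hm(Z\cap U)$, and
\begin{equation}\label{eq:AZ}
A(x)=\frac{c_K}{|\W|}\,\Hm(Z\cap U)=\frac{c_K}{|\W|}\,\Per\{F(\cdot\,;x)>0\}.
\end{equation}

\textit{Step 2: reduction to linear networks.} This step uses the sign symmetry of \cite{HN20}. Let $\xi$ assign a sign to each hidden neuron. Let $S_l$ be the diagonal matrix of the signs in layer $l$, with $S_0=I$ and $S_{L+1}=I$. Define an orthogonal map of $\R^m$ by
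\[
\mathsf S_\xi w=(S_lW_lS_{l-1},\ S_lb_l)_{l=1}^{L+1}.
\]
For another assignment of signs $\zeta$, let $F^\zeta(w;x)$ be the value of $f^1-f^2$ when neuron $(l,i)$ uses the linear activation $t\mapsto\alpha_{\zeta_{l,i}}t$.

Fix $(w,x)$. The network $\mathsf S_\xi w$ has the same output as the network $w$ in which neuron $(l,i)$ applies
\[
t\mapsto\xi_{l,i}\,\sigma(\xi_{l,i}t)=\alpha_{\xi_{l,i}\sgn t}\;t ,
\]
where $\sgn0=+$. Let $\tilde z_{l,i}$ be the preactivations of the latter network, and set $\zeta_{l,i}=\xi_{l,i}\sgn\tilde z_{l,i}$. Then $F(\mathsf S_\xi w;x)=F^\zeta(w;x)$. Since $\tilde z_l$ depends only on the signs in earlier layers, the map $\xi\mapsto\zeta$ is a bijection. Thus, for all $w$ and $x$,
\begin{equation}\label{eq:mask}
\sum_\xi\one\{F(\mathsf S_\xi w;x)=0\}=\sum_\zeta\one\{F^\zeta(w;x)=0\}.
\end{equation}
Integrate \eqref{eq:mask} over $w\in U$ against $\Hm$. It follows that $\Hm(Z\cap U)$ is the average over $\zeta$ of $\Hm(Z^\zeta\cap U)$, where $Z^\zeta=\{w\mid F^\zeta(w;x)=0\}$.

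\textit{Step 3: the linear case.} The set $Z^\zeta$ is a smooth hypersurface, since the derivative of $F^\zeta$ in the first output bias is $1$. Split its unit normal by layers as $\nu=(\nu_1,\dots,\nu_{L+1})$. Then $1\le\sum_l\|\nu_l\|$.

Fix $l$, let $m_l$ be the dimension of $w_l$, and let $\hat w$ denote the other parameters. The projection $w\mapsto\hat w$, restricted to $Z^\zeta$, has coarea factor $\|\nu_l\|$. The coarea formula gives
\[
\int_{Z^\zeta\cap U}\|\nu_l\|\,d\Hm=\int\mathcal H^{m_l-1}\{w_l\mid(w_l,\hat w)\in Z^\zeta\cap U,\ \nu_l\ne0\}\,d\hat w .
\]
For fixed $\hat w$, the function $F^\zeta$ is affine in $w_l$. So the set on the right is empty or is a hyperplane section of a ball. Its area is at most that of the central section on which the first coordinate of $w_l$ vanishes. These central sections integrate to $|B^{m-1}(M)|$. Summing over $l$ yields
\[
\Hm(Z^\zeta\cap U)\le(L+1)\,|B^{m-1}(M)| .
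\]
With Step 2 and \eqref{eq:AZ}, this proves (a).

\textit{Step 4: sharpness.} In the setting of (b), take $x=(\rho,0,\dots,0)$ and let $\rho\to\infty$. By homogeneity, $F(w;x)/\rho$ converges to
\[
\big((W_{L+1})_1-(W_{L+1})_2\big)\,\sigma\big(W_L\cdots\sigma(W_2\,\sigma((W_1)_1))\cdots\big).
\]
Since $\sigma$ preserves signs, this has the sign of a product of $L+1$ mutually orthogonal linear forms in $w$. The indicator of $\{F>0\}$ therefore converges almost everywhere to the indicator of the set where this product is positive. That set has perimeter $(L+1)|B^{m-1}(M)|$ in $U$. By (F1) and \eqref{eq:AZ}, $\liminf_{\rho\to\infty}A(x)\ge A^*$. \hfill$\square$

\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}
We first show that every network family in the statement satisfies
\begin{equation}\label{eq:input}
P\{y_w(x)\ne y_w(x')\}\le\frac{c_K}{\pi}\,\|x-x'\|\qquad(x,x'\in\R^{n_0}).
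\end{equation}
Let $N(w)$ and $N^\zeta(w)$ count the zeros of $F(w;\cdot)$ and $F^\zeta(w;\cdot)$ on the segment $[x,x']$. These counts are Borel, because the parameters with at least $k$ zeros form a $\sigma$-compact set. Sum \eqref{eq:mask} over the points of the segment and integrate against $P$. Since $P$ is invariant under each $\mathsf S_\xi$, we find that $\E N$ is the average of $\E N^\zeta$ over $\zeta$.

For fixed $\zeta$ we can write
\[
F^\zeta(w;x)=\langle\kappa_1,W_1x\rangle+\sum_{l=1}^{L+1}\langle\kappa_l,b_l\rangle ,
\]
where the vectors $\kappa_l$ depend only on $W_2,\dots,W_{L+1}$, and $\kappa_{L+1}\ne0$. Condition on these matrices. The vector $(W_1,b_1,\dots,b_{L+1})$ is then uniform on a centered ball. Rescaling this vector does not change $N^\zeta$, so we may replace it by a standard Gaussian vector. Up to a positive factor, $F^\zeta$ then has the law of the random affine function
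\[
x\mapsto\langle g,(\rho x,1)\rangle,\qquad\rho=\|\kappa_1\|\Big/\Big(\sum_l\|\kappa_l\|^2\Big)^{1/2}\le1,
\]
where $g$ is standard Gaussian in $\R^{n_0+1}$.

Almost surely, this function has at most one zero on the segment. It has one with probability $\vartheta/\pi$, where $\vartheta$ is the angle between $(\rho x,1)$ and $(\rho x',1)$. Radial projection onto the unit sphere does not increase the length of curves outside the open unit ball, so $\vartheta\le\|x-x'\|$. Hence $\E N\le\|x-x'\|/\pi$.

Given the coordinates $w'$ of Step 1 in Appendix \ref{app:relu}, the zeros of $F$ on the segment are fixed. By \eqref{eq:cone}, each of them is a tie at the top with probability $p_K$. Summing over pairs of classes, the expected number of points of the segment with label $0$ is at most $c_K\|x-x'\|/\pi$. The input sets $\{y_w=k\}$, $k\ge1$, are open and disjoint. So the segment contains a point with label $0$ whenever its endpoints have different labels. This proves \eqref{eq:input}.

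We now construct $\mathcal C_\epsilon$. Since $\mu$ is tight, for each $j\ge1$ there is a Borel map $\varphi_j:\R^{n_0}\to\R^{n_0}$ with finite range such that
\[
\int\min\{1,\ c_K\|x-\varphi_j(x)\|\}\,d\mu(x)\le\eta_j\triangleq\frac{\epsilon\,2^{-j}}{2j(j+1)} .
\]
Let $\mathcal F_j\subset\mathcal X$ be the finite set of classifiers that factor through $\varphi_j$, and put
\[
\mathcal C_\epsilon=\{y\in\mathcal X\mid\dist(y,\mathcal F_j)\le2^{-j}\text{ for all }j\ge1\}.
\]
This set is closed and totally bounded in a complete space, so it is compact. Its definition does not involve the activation, the depth, the hidden widths or $M$.

By \eqref{eq:input} and Fubini's theorem, $\E\,d(y_w,y_w\circ\varphi_j)\le\eta_j$. Markov's inequality gives
\[
P\{d(y_w,y_w\circ\varphi_j)>2^{-j}\text{ for some }j\}\le\sum_{j\ge1}2^j\eta_j=\epsilon/2 .
\]
The complement of this event contains an $\epsilon$-pruned set, and $\Pi$ maps that set into $\mathcal C_\epsilon$.

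Finally, suppose $\mu$ is supported in $B^{n_0}(M_1)$. Take $\varphi_j$ to be a nearest-point map onto a maximal $(\eta_j/c_K)$-separated subset of that ball. This subset has at most $(1+2M_1c_K/\eta_j)^{n_0}=N_j$ points, so $\mathcal F_j$ has at most $(K+1)^{N_j}$ elements. \hfill$\square$

\end{document}
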